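\documentclass[9pt,journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Continuous-Time Distributed Stochastic Gradient Algorithms on Arbitrary Digraphs: A Necessary and Sufficient Condition and a Universal Step-Size Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper determines the communication graphs on which the continuous-time distributed stochastic gradient algorithm can be made to converge. The agents minimize a sum of smooth convex functions with a bounded solution set. They observe their own gradients through Brownian noise and communicate over an arbitrary time-varying directed graph, which need not be balanced or uniformly connected. We prove that convergent bounded step sizes exist for all such problems if and only if the consensus dynamics becomes asymptotically stable whenever any single agent is grounded. One local feedback rule, with no tuning parameter and no knowledge of the topology, supplies the step sizes on all of these graphs. No schedule fixed in advance can do so. Under the rule, the current state of every agent has expected error at most $C\ln(N+2)/\sqrt{N+1}$, where $N$ counts the communication epochs completed so far and $C$ does not depend on the graph. For balanced graphs, the condition reduces to the infinite flow property, which is the exact condition for consensus. For uniformly connected graphs with bounded weights, balanced or not, the rate is $\mathcal{O}(\ln t/\sqrt t)$, which is optimal up to the logarithm.
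\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} basic method for minimizing a sum of functions over a network lets each agent average its state with those of its neighbors and descend along its own gradient \cite{NO09}. Its convergence theory rests on two assumptions about the network. The graph is balanced, so that all agents have the same influence. It is also connected over windows of bounded length, so that averaging keeps pace with descent. Networks with one-way links, lost messages or long outages satisfy neither.

Much work in discrete time has relaxed the first assumption. Push-sum methods do so when the agents know their out-degrees \cite{NO16}. On a fixed digraph, the step sizes can be divided by an estimate of the Perron vector \cite{MA}. Random graphs that are balanced in expectation are treated in \cite{AT}. For time-varying unbalanced graphs, convergent step sizes are constructed in \cite{CKY} from the absolute probability vectors, which in general depend on the future of the graph, and an epigraph reformulation is used in \cite{XYT}. The work closest to ours is that of Liang, Song and Yuan \cite{LSY}. There, agents that know their indices and the network size $n$ exchange $n$ extra scalars to control their influence, and so reach stationary points of smooth non-convex problems with exact gradients. The results of \cite{NO16}, \cite{CKY}, \cite{XYT} and \cite{LSY} all require uniform connectivity.

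For consensus alone, the second assumption is known to be unnecessary \cite{Mor}--\cite{MG}. A balanced graph yields consensus exactly when every cut carries infinite total weight, which is called the infinite flow property \cite{TN}. Optimization under comparably weak connectivity is possible in special situations. These include bidirectional graphs with intersecting local solution sets \cite{SJH}, undirected graphs with strongly convex local problems that are solved exactly \cite{WL}, and agents that exchange exact cutting planes \cite{BNA}. None of these results covers stochastic gradients.

Recently, Sun, Lu and Yu \cite{SLY} studied the continuous-time algorithm with Brownian gradient noise. For balanced, uniformly connected digraphs and bounded gradients, they proved that the expected error of each agent is $\mathcal{O}(t^{-1/4}\sqrt{\ln t})$. Their connectivity assumption is an integral condition of the kind used in continuous-time consensus theory, where sharp criteria are available. This suggests asking for the sharp criterion in optimization. On which graphs can the algorithm be made to converge at all, and can the agents find the right step sizes without knowing the graph?

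In this paper, we answer both questions. The dynamics of \cite{SLY} is kept, and only the step sizes are changed. The algorithm can solve all smooth convex problems with a bounded solution set if and only if $n$ grounded Laplacian systems are asymptotically stable. Whenever this holds, an explicit local rule succeeds, with the same prior knowledge and the same number of extra scalars as in \cite{LSY}. The key result is an error bound that is valid on every graph, including disconnected ones. It is expressed through a scalar that each agent holds, and its constant does not depend on the graph. For uniformly connected graphs it gives the rate $\mathcal{O}(\ln t/\sqrt t)$. Last-iterate rates of this order are known in discrete time under standard network assumptions, and the logarithm can be removed on a fixed undirected graph when the horizon is known; see \cite{WYDW} and the references therein. To our knowledge, neither the characterization nor a graph-independent bound has been obtained before.

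The usual analysis bounds the distance of each state from a network average. That route is not available on an arbitrary graph, and our proof never estimates the disagreement between agents. It applies a maximum principle to convex functions of the local variables instead. Three earlier ideas are used along the way: moving comparison points for last iterates \cite{SZ}, \cite{ZG}, perturbed Lyapunov functions \cite{KY}, and a shift by the local gradients at the optimum, as in the analysis of random reshuffling \cite{MKR}.

Section II collects notation and two tools. Section III describes the problem and the step-size rule. The theorems are stated and proved in Section IV, and Section V gives examples that show their scope and sharpness. Section VI contains conclusions, and Section VII the proofs of the remaining lemmas.

\section{Preliminaries}

\subsection{Mathematical preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The maximum norm of a vector and the maximum absolute row sum of a matrix are denoted by $\|\cdot\|_\infty$. The vector $\mathbf{1}\in\R^n$ has all entries equal to one, $e_i$ is the $i$th unit vector, and $e_{ij}$ is its $j$th entry. Random processes are adapted to a filtration $\{\mathcal F_t\}$, and differential inequalities hold for almost every $t$.

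A function is $L$-smooth if its gradient is $L$-Lipschitz. If $h\geq0$ is convex and $L$-smooth, then for all $x,y,z$,
\begin{gather}
\|\nabla h(x)\|^2\leq2Lh(x),\quad h(x)\leq2h(y)+L\|x-y\|^2,\label{sm1}\\
\langle\nabla h(x),y-z\rangle\leq h(y)-h(z)+\tfrac L2\|x-z\|^2.\label{sm2}
\end{gather}
These follow from convexity and the standard bound $h(x)\leq h(y)+\langle\nabla h(y),x-y\rangle+\frac L2\|x-y\|^2$.

\subsection{Graph theory}
Let $\mathcal V=\{1,\dots,n\}$ with $n\geq2$. A time-varying digraph $\mathcal G(t)$ is given by deterministic, measurable, locally bounded weights $a_{il}(t)\geq0$ with $a_{ii}=0$. Agent $i$ receives from agent $l$ when $a_{il}(t)>0$. The Laplacian $\mathcal L(t)$ is defined by $[\mathcal L\chi]_i=\sum_la_{il}(\chi_i-\chi_l)$. We make no standing assumption on $\mathcal G(t)$ beyond this.

The graph is \emph{balanced} if $\sum_la_{il}=\sum_la_{li}$ for all $i$ and $t$. A \emph{cut} is a nonempty proper subset $S\subset\mathcal V$, and its inflow is $a_S=\sum_{i\in S,\,l\notin S}a_{il}$. The graph has \emph{infinite flow} if $\int_0^\infty a_S\,dt=\infty$ for every cut. As in \cite{SLY}, it is \emph{$(\delta,T_c)$-strongly connected} if the edges $(l,i)$ with $\int_t^{t+T_c}a_{il}\geq\delta$ for all $t\geq0$ form a strongly connected graph. We may take $0<\delta\leq1$.

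Let $\Phi(t,\tau)$ be the transition matrix of $\dot\chi=-\mathcal L(t)\chi$. Let $\Phi_j(t,\tau)$ be that of the system grounded at agent $j$,
\begin{equation}\label{ground}
\dot\chi=-\left(\mathcal L(t)+e_je_j^T\right)\chi .
\end{equation}
All of these matrices are invertible and nonnegative, with row sums at most one. The following name is borrowed from pinning control \cite{CLL}.

\begin{definition}
The graph $\mathcal G(t)$ is \emph{pinnable} if $\Phi_j(t,0)\to0$ as $t\to\infty$ for every $j\in\mathcal V$. An interval $[t_0,t_1]$ is an \emph{epoch} if $\|\Phi_j(t_1,t_0)\|_\infty\leq\frac1{2n}$ for every $j\in\mathcal V$. We denote by $N(t)$ the largest number of epochs with disjoint interiors in $[0,t]$.
\end{definition}

Since $\Phi_j(t,t_0)=\Phi_j(t,0)\Phi_j(t_0,0)^{-1}$, the initial time in this definition is immaterial. Hence the graph is pinnable if and only if $N(t)\to\infty$.

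For a family $(u_i)_{i\in\mathcal V}$ of locally absolutely continuous functions, define the linear operator
\[
\D u_i=\dot u_i-\sum_{l=1}^na_{il}(t)(u_l-u_i).
\]

\begin{lemma}[Maximum principle]\label{LEmax}
Suppose that $u_i(t_0)\leq0$ for all $i$, and that $\D u_i(t)\leq0$ whenever $u_i(t)>0$. Then $u_i(t)\leq0$ for all $i$ and $t\geq t_0$.
\end{lemma}
\begin{IEEEproof}
The function $\mu=\max\{0,u_1,\dots,u_n\}$ is locally absolutely continuous. At almost every $t$ with $\mu=0$, we have $\dot\mu=0$. At almost every $t$ with $\mu=u_i>0$, we have $\dot\mu=\dot u_i\leq\D u_i\leq0$.
\end{IEEEproof}

We say that a family of It\^o processes $\xi_i$ has \emph{local drift} $b_i$ and diffusion $\sigma_i$ if
\[
d\xi_i=\Big(\sum_la_{il}(\xi_l-\xi_i)+b_i\Big)dt+\sigma_i\,dB_i .
\]
On bounded time intervals, the random processes used below jointly solve equations with drift of linear growth and bounded diffusion. By Gronwall's inequality, their suprema have all exponential moments. Our test functions and their derivatives grow at most exponentially. Thus all expectations below are finite, and all stochastic integrals are martingales. The next lemma is used only in this setting.

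\begin{lemma}\label{LEito}
If $\Psi$ is convex and twice continuously differentiable on a convex set containing the values of all $\xi_i$, then
\[
\D\,\E[\Psi(\xi_i)]\leq\E\left[\langle\nabla\Psi(\xi_i),b_i\rangle+\tfrac12\mathrm{Tr}\left(\sigma_i^T\nabla^2\Psi(\xi_i)\sigma_i\right)\right].
\]
If $\Psi$ is convex and $L$-smooth on the whole space, the same holds with $\frac L2\|\sigma_i\|^2$ as the last term.
\end{lemma}
\begin{IEEEproof}
Apply the It\^o formula and use $\langle\nabla\Psi(\xi_i),\xi_l-\xi_i\rangle\leq\Psi(\xi_l)-\Psi(\xi_i)$. For the second statement, mollify $\Psi$. The second-order term then lies in $[0,\frac L2\|\sigma_i\|^2]$. Passing to the limit in the integrated formula gives both the absolute continuity of $\E[\Psi(\xi_i)]$ and the inequality.
\end{IEEEproof}

In particular, $\D\Psi(u_i)\leq\Psi'(u_i)\D u_i$ for a deterministic scalar family and a convex $\Psi$.

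\section{Problem formulation}
The $n$ agents seek to solve
\begin{equation}\label{prob}
\min_{x\in\R^m}f(x),\qquad f(x)=\sum_{i=1}^nf_i(x),
\end{equation}
and agent $i$ observes only a noisy gradient of $f_i$. Let $f^*$ be the optimal value and $X^*$ the solution set.

\begin{assumption}\label{A1}
Each $f_i$ is convex and $L$-smooth, and $X^*\neq\emptyset$.
\end{assumption}
\begin{assumption}\label{A2}
The set $X^*$ is bounded.
\end{assumption}

The gradients may be unbounded, and an individual $f_i$ need not have a minimizer. We study the algorithm of \cite{SLY} with agent-dependent step sizes $\eta_i(t)\geq0$:
\begin{equation}\label{alg}
\begin{split}
dx_i=&\sum_{l=1}^na_{il}(t)(x_l-x_i)\,dt\\
&-\eta_i(t)\big(\nabla f_i(x_i)\,dt+g_i(t)\,dB_i(t)\big).
\end{split}
\end{equation}
Here $x_i(0)$ is deterministic, $B_i$ is an $\{\mathcal F_t\}$-Brownian motion of any finite dimension, and $g_i$ is a progressively measurable matrix of matching size.

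\begin{assumption}\label{A3}
There is a $K$ with $\|g_i(t)\|\leq K$ for all $i$ and $t$.
\end{assumption}

To choose its step size, agent $i$ keeps a \emph{budget} $w_i=(w_{i1},\dots,w_{in})^T$, which it transmits together with $x_i$. The rule is
\begin{equation}\label{rule}
\begin{split}
\dot w_i&=\sum_{l=1}^na_{il}(t)(w_l-w_i)+\eta_i\Big(\frac{1-s_i^2}{n}\mathbf 1-e_i\Big),\\
\eta_i&=w_{ii},\qquad s_i=\sum_{j=1}^nw_{ij},\qquad w_i(0)=\frac1n\mathbf 1 .
\end{split}
\end{equation}
Agent $i$ needs to know only $n$ and its own index. The budgets do not depend on the objectives or the noise, so the step sizes are deterministic functions of time. Summing the entries in (\ref{rule}) gives
\begin{equation}\label{Ds}
\D s_i=-\eta_is_i^2 .
\end{equation}

\begin{remark}
One may read $w_{ij}$ as the amount of descent along $\nabla f_j$ that is still owed to the state held by agent $i$. These debts are averaged with the same weights as the states, and only agent $j$ can pay a debt of type $j$. Each unit paid creates slightly less than one unit of new debt, divided equally among the $n$ types. An agent that is isolated or overly influential therefore exhausts its own type and slows down. Tracking influence with $n$ auxiliary scalars goes back to \cite{MA}, and the idea of controlling influence instead of estimating it appears in \cite{LSY}. In (\ref{rule}), the same scalars also make the step sizes decay at the pace of the communication that actually occurs.
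\end{remark}

\section{Main results}
Fix $x^*\in X^*$ and put
\[
\zeta=\max_i\|\nabla f_i(x^*)\|,\qquad D_0=\max_i\|x_i(0)-x^*\| .
\]
Under Assumption \ref{A2}, the sublevel sets of $f$ are bounded. Hence there is an $r>0$ such that $f(x)\geq f^*+1$ whenever $\|x-x^*\|\geq r$. Our first theorem requires nothing of the graph.

\begin{theorem}\label{TH1}
Under Assumptions \ref{A1}--\ref{A3}, there is a constant $C$, depending only on $n$ and on upper bounds for $L,K,\zeta,D_0,r$, with the following property. For every graph $\mathcal G(t)$, every $i\in\mathcal V$ and every $t\geq0$, algorithm (\ref{alg})--(\ref{rule}) satisfies
\begin{equation}\label{cert}
\E[f(x_i(t))-f^*]\leq C\,s_i(t)\ln\frac{\ee}{s_i(t)}
\end{equation}
and
\begin{equation}\label{rate}
\E[f(x_i(t))-f^*]\leq C\,\frac{\ln(N(t)+2)}{\sqrt{N(t)+1}} .
\end{equation}
\end{theorem}

By (\ref{cert}), each agent can read a bound on its current error from its own budget, up to a factor that does not involve the topology. The second theorem shows that the rule succeeds on every graph on which any bounded step sizes can.

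\begin{theorem}\label{TH2}
For any graph $\mathcal G(t)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The graph is pinnable.
\item[(ii)] For every problem satisfying Assumptions \ref{A1}--\ref{A3} and all initial states, algorithm (\ref{alg})--(\ref{rule}) gives $\E[f(x_i(t))]\to f^*$ and $\E[\mathrm{dist}(x_i(t),X^*)^2]\to0$ for all $i$.
\item[(iii)] For every $j$, there are bounded measurable step sizes with which (\ref{alg}) drives all states from $x_i(0)=1$ to $0$ on the noise-free scalar problem $f_j(x)=x^2/2$, $f_l=0$ for $l\neq j$.
\end{enumerate}
\end{theorem}

The step sizes in (iii) may be chosen centrally, separately for each $j$, and with knowledge of the whole future of the graph. The third theorem relates pinnability to the usual graph conditions.

\begin{theorem}\label{TH3}
(a) Every pinnable graph has infinite flow. A balanced graph is pinnable if and only if it has infinite flow.

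(b) Let $\mathcal G(t)$ be $(\delta,T_c)$-strongly connected, and let it be balanced or have bounded weights. Under Assumptions \ref{A1}--\ref{A3}, algorithm (\ref{alg})--(\ref{rule}) satisfies
\[
\E[f(x_i(t))-f^*]=\mathcal O\big(\ln t/\sqrt t\,\big).
\]
Without Assumption \ref{A2}, the error is $\mathcal O((\ln t)^2/\sqrt t)$.
\end{theorem}

The last statement covers the whole setting of \cite{SLY} and raises the exponent obtained there from $1/4$ to $1/2$. The proofs need three lemmas. The first describes the budgets.

\begin{lemma}\label{LEbud}
System (\ref{rule}) has a unique global solution. It satisfies $w_{ij}\geq0$ and
\[
0<s_i(t)\leq\big(1+\tfrac29N(t)\big)^{-1/2}.
\]
In particular, $0\leq\eta_i\leq s_i\leq1$.
\end{lemma}
\begin{IEEEproof}
See Section VII-A.
\end{IEEEproof}

Next we change variables so that all local objectives have a common minimizer. Translate coordinates so that $x^*=0$. Let $c_j=\nabla f_j(0)$, so that $\sum_jc_j=0$, and define
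\[
h_j(x)=f_j(x)-f_j(0)-\langle c_j,x\rangle,\qquad z_i=x_i-\sum_{j=1}^nw_{ij}c_j .
\]
Each $h_j$ is convex and $L$-smooth, $0\leq h_j(x)\leq\frac L2\|x\|^2$, and $\sum_jh_j=f-f^*$. Moreover, $z_i(0)=x_i(0)$ and $\|z_i-x_i\|\leq\zeta s_i$. By (\ref{alg}), (\ref{rule}) and $\sum_jc_j=0$, the family $z_i$ has
\begin{equation}\label{zdyn}
\text{local drift }-\eta_i\nabla h_i(x_i)\text{ and diffusion }-\eta_ig_i .
\end{equation}
From (\ref{sm1}) and (\ref{sm2}) we obtain, for every $y$,
\begin{gather}
\|\nabla h_i(x_i)\|\leq\sqrt{2Lh_i(z_i)}+L\zeta s_i,\label{gbound}\\
\langle\nabla h_i(x_i),y-z_i\rangle\leq h_i(y)-h_i(z_i)+\tfrac L2\zeta^2s_i^2.\label{three}
\end{gather}
Finally, let $v_{ij}=s_i-w_{ij}\in[0,s_i]$. By (\ref{rule}) and (\ref{Ds}),
\begin{equation}\label{Dwv}
\D w_{ij}\leq\eta_i\big(\tfrac1n-e_{ij}\big),\qquad\D v_{ij}\leq\eta_i\big(e_{ij}-\tfrac1n\big).
\end{equation}

\begin{lemma}\label{LEmom}
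Under Assumptions \ref{A1} and \ref{A3},
\begin{equation}\label{mom}
\E\|z_i(t)\|^2\leq D_0^2+(L\zeta^2+K^2)\int_0^t\max_ls_l(\tau)^2d\tau .
\end{equation}
If Assumption \ref{A2} also holds, then $\E\|z_i(t)\|^4\leq C$ for all $i$ and $t$, where $C$ depends only on the quantities listed in Theorem \ref{TH1}.
\end{lemma}
\begin{IEEEproof}
See Section VII-B.
\end{IEEEproof}

\begin{lemma}\label{LEgraph}
(a) Let $\mathcal G(t)$ be balanced. Suppose that $[t_0,t_1]$ contains $M$ intervals $I$ with disjoint interiors, each of length at least one, such that $\int_Ia_S\geq\delta$ for every cut $S$, where $0<\delta\leq1$. Then for all $j$,
\[
\|\Phi_j(t_1,t_0)\|_\infty\leq n^2\Big(1-\frac{\delta}{8n^3}\Big)^M .
\]
(b) Let $\mathcal G(t)$ be $(\delta,T_c)$-strongly connected with $\sum_la_{il}\leq\bar a$ for all $i$, and let $T_1=1+(n-1)T_c$. Then for all $j$ and $t_0$,
\[
\|\Phi_j(t_0+T_1,t_0)\|_\infty\leq1-\delta^{n-1}\ee^{-(\bar a+1)T_1}.
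\]
\end{lemma}
\begin{IEEEproof}
See Section VII-C.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{TH1}]
For a random vector $\xi$, write
\[
H_j(\xi)=\E[h_j(\xi)],\qquad H(\xi)=\frac1n\sum_{j=1}^nH_j(\xi).
\]
Thus $0\leq H_j\leq nH$ and $nH(\xi)=\E[f(\xi)-f^*]$. Fix $T>0$, and let $R\geq1$ satisfy $\E\|z_i(t)\|^2\leq R^2$ for all $i$ and $t\leq T$. Using only Assumptions \ref{A1} and \ref{A3}, we show that
\begin{equation}\label{core}
\E[f(x_i(t))-f^*]\leq CR^2s_i(t)\ln\frac{\ee}{s_i(t)},\qquad t\leq T.
\end{equation}
In (\ref{core}) and in Steps 1--5, $C$ denotes constants that depend only on $n,L,K,\zeta$. Put
\[
A=R^2+\max_i\max_{t\leq T}\frac{H(z_i(t))}{\sqrt{s_i(t)}} ,
\]
which is finite because $s_i$ is continuous and positive. We first bound the error in terms of $A$, and then use that bound to estimate $A$.

\emph{Step 1: Comparison processes.} Fix an integer $J\geq1$. Let $y_i^J\equiv0$. For $k=J-1,\dots,0$, define $y_i^k$ pathwise by $y_i^k(0)=0$ and
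\begin{equation}\label{ydef}
\D y_i^k=\eta_i\left[2^{-k}\big(z_i+y_i^{k+1}-2y_i^k\big)-s_iy_i^k\right].
\end{equation}
These processes serve only the analysis. From now on we omit the agent index $i$ from $z$, $y^k$, $s$, $\eta$ and the functions built from them. Lemma \ref{LEito}, convexity and $h_j(0)=0$ give, for $k<J$,
\begin{equation}\label{Hy}
\begin{split}
\D H_j(y^k)\leq\;&\eta\,2^{-k}\big[H_j(z)+H_j(y^{k+1})-2H_j(y^k)\big]\\
&-\eta sH_j(y^k).
\end{split}
\end{equation}
Averaging over $j$ gives the same inequality for $H$.

We claim that $H(y^k)\leq A\sqrt s$ for all $k$. This is clear for $k=J$. Suppose that it holds for $k+1$, and let $u=H(y^k)-A\sqrt s$. Since $-\sqrt s$ is convex in $s$, (\ref{Ds}) gives $\D(-\sqrt s)\leq\frac12\eta s^{3/2}$. Where $u>0$, the bracket in the averaged form of (\ref{Hy}) is negative, and so
\[
\D u\leq-\eta As^{3/2}+\tfrac12\eta As^{3/2}\leq0 .
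\]
Lemma \ref{LEmax} proves the claim.

By Lemma \ref{LEito}, (\ref{sm1}), (\ref{zdyn}) and (\ref{gbound}), we also have $\D H_j(z)\leq C\eta(H(z)+s)$. Together with (\ref{Hy}) and the claim, this yields
\begin{equation}\label{slow}
H_j(\xi)\leq nA\sqrt s,\qquad\D H_j(\xi)\leq CA\eta\sqrt s
\end{equation}
for every $j$ and every $\xi\in\{z,y^0,\dots,y^J\}$.

\emph{Step 2: Distance to the comparison processes.} Let $U^k=\frac12\E\|z-y^k\|^2$. Writing $z+y^{k+1}-2y^k=2(z-y^k)-(z-y^{k+1})$, we get
\[
\langle y^k-z,z+y^{k+1}-2y^k\rangle\leq\tfrac14\|z-y^{k+1}\|^2-\|z-y^k\|^2 .
\]
Also, $\langle z-y^k,y^k\rangle\leq\frac12\|z\|^2-\frac12\|z-y^k\|^2$. Apply Lemma \ref{LEito} to $z-y^k$, and use (\ref{zdyn}), (\ref{three}) and (\ref{ydef}). Since $\eta\leq s\leq1$ and $1\leq R^2\leq A$, we obtain, for $k<J$,
\begin{equation}\label{DU}
\begin{split}
\D U^k\leq\eta\big[&H_i(y^k)-H_i(z)+2^{-k-1}U^{k+1}\\
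&-2^{-k}U^k-sU^k+CAs\big].
\end{split}
\end{equation}

\emph{Step 3: From the local objective to the global one.} Inequality (\ref{DU}) contains $H_i$ where $H$ is needed. The budgets correct this. Define
\[
G^k=\frac1{2A}\sum_{j=1}^n\Big[\big(Aw_{ij}+H_j(y^k)\big)^2+\big(Av_{ij}+H_j(z)\big)^2\Big].
\]
By (\ref{slow}), each quantity being squared lies in $[0,CA\sqrt s]$, so
\begin{equation}\label{Gb}
0\leq G^k\leq CAs .
\end{equation}
Using $\D(u^2)\leq2u\D u$, (\ref{Dwv}) and (\ref{slow}), we find
\begin{equation*}
\begin{split}
\D G^k\leq\;&\eta\sum_j\big(Aw_{ij}+H_j(y^k)\big)\big(\tfrac1n-e_{ij}+C\sqrt s\big)\\
&+\eta\sum_j\big(Av_{ij}+H_j(z)\big)\big(e_{ij}-\tfrac1n+C\sqrt s\big).
\end{split}
\end{equation*}
Since $0\leq w_{ij},v_{ij}\leq s$, it follows that
\begin{equation}\label{DG}
\D G^k\leq\eta\big[H(y^k)-H_i(y^k)+H_i(z)-H(z)+CAs\big].
\end{equation}

\emph{Step 4: A chain of Lyapunov functions.} For $0\leq k\leq J$, let
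\[
V^k=H(y^k)+2^{-k}(U^k+G^k).
\]
Add the averaged form of (\ref{Hy}) to $2^{-k}$ times the sum of (\ref{DU}) and (\ref{DG}). The terms $H_i(y^k)$, $H_i(z)$ and $H(z)$ cancel. With $W^k=H(y^k)+2^{-k}U^k$, what remains is
\[
\D V^k\leq\eta\big[2^{-k}(W^{k+1}-W^k+CAs)-sW^k\big].
\]
By (\ref{Gb}), $V^k-2^{-k}CAs\leq W^k\leq V^k$. Hence there is a constant $C_1=C_1(n,L,K,\zeta)$ such that, for $k<J$,
\begin{equation}\label{DV}
\D V^k\leq\eta\big[2^{-k}(V^{k+1}-V^k+C_1As)-sV^k\big].
\end{equation}
Because $y^J\equiv0$ and $y^k(0)=0$, we can enlarge $C_1$ so that also $V^J\leq C_1A2^{-J}$ and $V^k(0)\leq C_1A$. We now show by downward induction that
\begin{equation}\label{Vb}
V^k\leq C_1A\big(2^{-J}+(J-k)s\big).
\end{equation}
The case $k=J$ has just been noted. For $k<J$, let $u$ be the left side of (\ref{Vb}) minus the right side. Then $u(0)\leq0$, because $s(0)=1$. The induction hypothesis gives $V^{k+1}-V^k+C_1As\leq-u$. So, by (\ref{Ds}) and (\ref{DV}),
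\begin{equation*}
\begin{split}
\D u&\leq-\eta\,2^{-k}u-\eta s\big(V^k-C_1A(J-k)s\big)\\
&\leq-\eta(2^{-k}+s)u .
\end{split}
\end{equation*}
Lemma \ref{LEmax} gives (\ref{Vb}).

\emph{Step 5: Removing $J$ and $A$.} By (\ref{sm1}) and (\ref{Vb}),
\[
H(z)\leq2H(y^0)+2LU^0\leq CA(2^{-J}+Js).
\]
None of $z$, $s$, $A$ and $C$ depends on $J$. For each $i$ and $t$ we may therefore take $J=1+\lceil\log_2(1/s_i(t))\rceil$, which yields
\begin{equation}\label{HA}
H(z)\leq CAs\ln(\ee/s).
\end{equation}
We also have $H(z)\leq LR^2/2$. Take the geometric mean of these two bounds with weights $\frac34$ and $\frac14$. Since $s^{1/4}(\ln(\ee/s))^{3/4}$ is bounded on $(0,1]$, this gives $H(z)\leq CR^{1/2}A^{3/4}\sqrt s$. By the definition of $A$,
\[
A/R^2\leq1+C(A/R^2)^{3/4},
\]
and hence $A\leq CR^2$. Finally, (\ref{sm1}) gives $\E[f(x_i)-f^*]\leq2nH(z_i)+nL\zeta^2s_i^2$. With (\ref{HA}), this proves (\ref{core}).

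Under Assumption \ref{A2}, Lemma \ref{LEmom} provides an $R$ that depends on neither $T$ nor the graph, and (\ref{cert}) follows. The function $s\ln(\ee/s)$ is increasing on $(0,1]$, so (\ref{cert}) and Lemma \ref{LEbud} give (\ref{rate}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{TH2}]
Assume (i). Then $N(t)\to\infty$, and (\ref{rate}) gives $\E[f(x_i(t))]\to f^*$. Since $f$ has compact sublevel sets, $\mathrm{dist}(x_i(t),X^*)\to0$ in probability. The fourth moments are bounded by Lemma \ref{LEmom}, so the convergence also holds in mean square. This is (ii).

The problems in (iii) satisfy Assumptions \ref{A1}--\ref{A3}, and rule (\ref{rule}) has $\eta_i\leq1$. Thus (ii) implies (iii).

Assume (iii) and fix $j$. The states satisfy $\D x_i=-e_{ij}\eta_jx_i$. Choose $p\geq2$ with $\eta_j\leq p$, and let $\chi(t)=\Phi_j(t,0)\mathbf 1\geq0$. By convexity of the $p$th power,
\[
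\D(\chi_i^p)\leq-e_{ij}p\chi_i^p\leq-e_{ij}\eta_j\chi_i^p .
\]
Lemma \ref{LEmax}, applied to $\chi_i^p-x_i$, gives $\chi_i(t)^p\leq x_i(t)\to0$. Hence $\Phi_j(t,0)\to0$, which is (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{TH3}]
(a) Let $S$ be a cut, $j\notin S$ and $\chi(t)=\Phi_j(t,0)\mathbf 1$. The function $\mu=\min_{i\in S}\chi_i$ satisfies $\dot\mu\geq-a_S\mu$. So $\mu\to0$ requires $\int_0^\infty a_S=\infty$. Conversely, if a balanced graph has infinite flow, then Lemma \ref{LEgraph}(a) applies on $[0,t]$ with $\delta=1$ and with $M\to\infty$ as $t\to\infty$.

(b) Over any interval of length $\max\{1,T_c\}$, every cut receives a total inflow of at least $\delta$. By Lemma \ref{LEgraph}(a) in the balanced case, and by Lemma \ref{LEgraph}(b) and submultiplicativity in the bounded case, there is a $T_2$ such that every interval of length $T_2$ is an epoch. Thus $N(t)\geq\lfloor t/T_2\rfloor$, and (\ref{rate}) gives the first rate. Without Assumption \ref{A2}, Lemma \ref{LEbud} still gives $s_i(t)=\mathcal O(t^{-1/2})$. By (\ref{mom}), we may then use (\ref{core}) with $T=t$ and $R^2=\mathcal O(\ln t)$, which gives the second rate.
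\end{IEEEproof}

\section{Examples}

\begin{example}[Broadcasts at arbitrary times]
For each $k\geq1$, let at most one agent $j$ broadcast during $[2k,2k+1]$, meaning that $a_{ij}=1$ for all $i\neq j$. All other weights are zero. Whenever this graph has an edge, it is unbalanced. If $j$ broadcasts in slot $k$, start (\ref{ground}) from $\mathbf 1$ at time $2k-1$. Then $\chi_j\leq\ee^{-1}$ throughout the broadcast, and so
\[
\|\Phi_j(2k+1,2k-1)\|_\infty\leq2\ee^{-1}-\ee^{-2}<\tfrac23 .
\]
With Theorem \ref{TH3}(a), this shows that the graph is pinnable exactly when every agent broadcasts infinitely often. The order, the frequencies and the gaps do not matter. For instance, let agent $n$ use only the slots in which $k$ is a square, and let the others take the remaining slots in turn. Then $N(t)$ grows at least like $\sqrt t$. The error is $\mathcal O(t^{-1/4}\ln t)$, although the share of broadcasts made by agent $n$ tends to zero.
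\end{example}

\begin{example}[Feedback is necessary]
Let $\eta_1,\dots,\eta_n\geq0$ be locally integrable schedules fixed in advance. We show that they fail on some undirected pinnable graph, even without noise. If all schedules are integrable, take $f_i=x^2/2$ and $x_i(0)=1$. On every graph, Lemma \ref{LEmax} gives $x_i(t)\geq\exp(-\sum_l\int_0^\infty\eta_l)>0$.

Otherwise $\int_0^\infty\eta_j=\infty$ for some $j$. Take $f_j=(x-1)^2/2$, $f_l=x^2/2$ for $l\neq j$, and $x_i(0)=0$. Then $x^*=1/n$, and all states stay in $[0,1]$. Let the graph be complete, with unit weights, on infinitely many unit intervals. Separate these by gaps that have no edges and over which $\int\eta_j\geq\ln4$. The graph is pinnable by Theorem \ref{TH3}(a), but $x_j\geq3/4$ at the end of every gap.
\end{example}

\begin{example}[Infinite flow does not suffice without balance]
Let $n=3$, $a_{13}=a_{23}=1$ and $a_{21}=a_{32}=1/(t+1)$, with all other weights zero. This graph has infinite flow. Let $\chi(t)=\Phi_1(t,3)\mathbf 1\in[0,1]^3$ and $u=\chi_3-\chi_2$. Where $u\geq0$, we have $\dot u\leq-u+1/(t+1)$. Hence $u\leq2/(t+1)$ for $t\geq3$. It follows that $\dot\chi_3\geq-2/(t+1)^2$ and $\chi_3\geq1/2$, so the graph is not pinnable.
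\end{example}

\begin{example}[The exponent $1/2$ is optimal]
We use the standard two-point argument. Fix $t\geq1$ and $\varepsilon=1/(2\sqrt{nt})$. Let $m=1$, $g_i=1$, $x_i(0)=0$, let the $B_i$ be independent, and let
\[
f_i^{\pm}(x)=\pm\varepsilon x+\tfrac12\max\{|x|-1,0\}^2 .
\]
Both problems have $L=K=1$, $\zeta=0$, $D_0\leq2$ and admit $r=6$, so the constant in Theorem \ref{TH1} does not depend on $t$. Any method, even a centralized one, learns the sign only through the $n$ processes $\pm\varepsilon\tau+B_i(\tau)$, $\tau\leq t$. The two joint laws have relative entropy $2n\varepsilon^2t=1/2$. By Pinsker's inequality, on one of the two problems the output fails to have the sign of $x^*$ with probability at least $1/4$. Such an output has error at least $n\varepsilon$. The expected error is therefore at least $\frac18\sqrt{n/t}$. Since $N(t)$ grows linearly on a fixed complete graph, the exponent $1/2$ cannot be improved in (\ref{rate}) or in Theorem \ref{TH3}(b).
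\end{example}

\section{Conclusions}
We have characterized the time-varying digraphs on which the continuous-time distributed stochastic gradient algorithm, with bounded step sizes, can solve all smooth convex problems with a bounded solution set. They are the pinnable graphs, and one local step-size rule works on all of them. Its expected error is $\mathcal O(\ln N/\sqrt N)$ after $N$ epochs, with a constant that does not depend on the graph. On balanced graphs, stochastic convex optimization thus needs no more connectivity than consensus does.

The results have the following limits. The rule uses agent indices and $n$ extra scalars. We have not optimized the dependence of $C$ on $n$, and we do not claim a linear speedup. Convergence is proved in expectation and in mean square, and it is convergence to the solution set when the minimizer is not unique. Anonymous rules, pathwise bounds and discrete-time versions remain to be studied.

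\section{Appendix}

\subsection{Proof of Lemma \ref{LEbud}}
In (\ref{rule}), temporarily replace $\eta_i$ by $\max\{w_{ii},0\}$ and $s_i^2$ by $\min\{s_i^2,1\}$. The modified system is locally Lipschitz with linear growth, so it has a unique global solution. It satisfies $\D w_{ij}\geq0$ whenever $w_{ij}<0$, and $\D s_i\leq0$. By Lemma \ref{LEmax}, $w_{ij}\geq0$ and $\max_is_i$ is non-increasing. In particular $s_i\leq1$, so this solution solves (\ref{rule}). It is the only one, because (\ref{rule}) is locally Lipschitz. Since $\D s_i\geq-s_i$, Lemma \ref{LEmax} also gives $s_i(t)\geq\ee^{-t}>0$.

Let $[t_0,t_1]$ be an epoch and $\sigma=\max_is_i(t_0)\leq1$. Write $s=(s_1,\dots,s_n)^T$ and $w^j=(w_{1j},\dots,w_{nj})^T$. For $t\geq t_0$, define
\begin{gather*}
\chi^j(t)=\Phi_j(t,t_0)w^j(t_0),\\
\varphi(t)=\Phi(t,t_0)s(t_0)-\sum_{j=1}^n\chi^j(t).
\end{gather*}
We have $\D(\chi_i^j-w_{ij})\leq-e_{ij}(\chi_i^j-w_{ij})$, and so $0\leq\chi_i^j\leq w_{ij}$. Therefore
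\[
\varphi_i(t_0)=0,\qquad\varphi_i\leq\sigma,\qquad\D\varphi_i=\chi_i^i\leq\eta_i .
\]
Moreover, $\Phi(t_1,t_0)s(t_0)\geq s(t_1)$ entrywise, because $\D s_i\leq0$. The definition of an epoch gives $\chi_i^j(t_1)\leq\sigma/(2n)$. Hence
\begin{equation}\label{phi}
\varphi_i(t_1)\geq s_i(t_1)-\sigma/2 .
\end{equation}

Let $u_i=s_i-\sigma+\frac{\sigma^2}4\varphi_i$, so that $u_i(t_0)\leq0$. Where $u_i>0$, we have $s_i>\sigma-\sigma^3/4>\sigma/2$, and thus
\[
\D u_i\leq\eta_i(\sigma^2/4-s_i^2)\leq0 .
\]
Lemma \ref{LEmax} gives $u_i(t_1)\leq0$. Combining this with (\ref{phi}) yields $s_i(t_1)\leq\sigma(8+\sigma^2)/(8+2\sigma^2)$. Consequently,
\[
\frac1{s_i(t_1)^2}\geq\frac1{\sigma^2}\Big(1+\frac{\sigma^2}{8+\sigma^2}\Big)^2\geq\frac1{\sigma^2}+\frac29 .
\]
The function $(\max_is_i)^{-2}$ starts at one, never decreases, and gains at least $2/9$ in each epoch. The lemma follows.

\subsection{Proof of Lemma \ref{LEmom}}
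Lemma \ref{LEito}, (\ref{zdyn}) and (\ref{three}) with $y=0$ give
\[
\D\,\E\|z_i\|^2\leq L\zeta^2\eta_is_i^2+K^2\eta_i^2\leq(L\zeta^2+K^2)s_i^2 .
\]
Then (\ref{mom}) follows from Lemma \ref{LEmax}.

Now let Assumption \ref{A2} hold. Below, $C$, $c$ and $c_0$ are positive constants that depend only on the quantities listed in Theorem \ref{TH1}. We first replace the $h_j$ by Lipschitz functions whose sum still grows linearly. Let
\[
q_j(x)=\min_y\big\{\tfrac12h_j(y)+n^{-1/2}\|x-y\|\big\}.
\]
This function is convex and $n^{-1/2}$-Lipschitz, and $0\leq q_j\leq h_j/2$. It is also $L$-smooth, because its conjugate is the $(2/L)$-strongly convex conjugate of $h_j/2$ plus the indicator of a ball. Using the minimizing $y$ in (\ref{sm1}) gives $h_j\leq4q_j+nLq_j^2$. On the sphere $\|x\|=r$ we have $\sum_jh_j\geq1$, and hence $\sum_jq_j\geq1/(4+nL)$ there. By convexity and $q_j(0)=0$, it follows that $\sum_jq_j(x)\geq c\|x\|-C$ for all $x$.

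Let $p_j$ be the convolution of $q_j$ with a smooth probability density supported in the unit ball. Then $p_j$ is infinitely differentiable and convex, $\|\nabla p_j\|\leq n^{-1/2}$, $\nabla^2p_j\preceq LI$, and
\begin{equation}\label{pj}
0\leq p_j\leq\tfrac12h_j+1,\qquad\sum_jp_j(x)\geq c\|x\|-C .
\end{equation}
On $\R^m\times[0,1]^n$, define
\[
Q(z,\nu)=\tfrac12\|z\|^2+\sum_j\nu_jp_j(z)+\tfrac12\|\nu\|^2 .
\]
Its second derivative in a direction $(\alpha,\beta)$ is at least
\[
\|\alpha\|^2+2\sum_j\beta_j\langle\nabla p_j(z),\alpha\rangle+\|\beta\|^2\geq(\|\alpha\|-\|\beta\|)^2,
\]
so $Q$ is convex. Moreover,
\begin{gather*}
\tfrac12\|z\|^2\leq Q\leq C(1+\|z\|^2),\qquad\|\nabla_zQ-z\|\leq\sqrt n,\\
\nabla_z^2Q\preceq(1+nL)I,\qquad\partial Q/\partial\nu_j=p_j+\nu_j\geq0 .
\end{gather*}
Let $\xi_i=(z_i,v_{i1},\dots,v_{in})$, and let $b_i$ be its local drift. By (\ref{zdyn})--(\ref{Dwv}) and (\ref{pj}),
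\begin{equation}\label{Qdrift}
\begin{split}
\langle\nabla Q(\xi_i),b_i\rangle\leq\;&\eta_i\Big[C-h_i(z_i)+\sqrt{2nLh_i(z_i)}\\
&\quad+p_i(z_i)-\frac1n\sum_jp_j(z_i)\Big]\\
\leq\;&\eta_i(C-c_0\|z_i\|).
\end{split}
\end{equation}

Choose $\lambda\in(0,1]$ with $K^2\lambda\leq c_0/2$. Set $\rho=\sqrt{1+\lambda^2Q}$ and $\Psi=\phi(Q)=\ee^\rho$. Then
\[
\phi'=\frac{\lambda^2\Psi}{2\rho}>0,\qquad\phi''=\frac{\lambda^2\phi'}{2\rho}\Big(1-\frac1\rho\Big)\geq0,
\]
so $\Psi$ is convex. Since $\rho\geq\max\{1,\lambda\|z\|/\sqrt2\}$, the second-order term in Lemma \ref{LEito} is at most
\begin{equation*}
\begin{split}
&\tfrac12\eta_i^2K^2\phi'\Big(1+nL+\frac{\lambda^2(\|z_i\|^2+n)}{\rho}\Big)\\
&\qquad\leq\eta_i\phi'\big(C+K^2\lambda\|z_i\|\big).
\end{split}
\end{equation*}
With (\ref{Qdrift}), the whole integrand in Lemma \ref{LEito} is at most $\eta_i\phi'(C-c_0\|z_i\|/2)$. Because $\rho\leq C(1+\|z\|)$, the quantity $\phi'(C-c_0\|z\|/2)$ is at most $-c\Psi$ outside a fixed ball. Inside that ball, both it and $\Psi$ are bounded. Therefore
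\[
\D\,\E[\Psi(\xi_i)]\leq\eta_i\big(C-c\,\E[\Psi(\xi_i)]\big).
\]
Lemma \ref{LEmax} gives $\E[\Psi(\xi_i(t))]\leq\max\{C/c,\max_l\Psi(\xi_l(0))\}$. Since $\Psi\geq\exp(\lambda\|z\|/\sqrt2)$, the fourth moments are bounded as claimed.

\subsection{Proof of Lemma \ref{LEgraph}}
(a) We use sums of ordered entries, following \cite{HT}. Let $\chi\geq0$ solve (\ref{ground}), and order its entries as $\chi_{(1)}\geq\dots\geq\chi_{(n)}$. Put $P_k=\chi_{(1)}+\dots+\chi_{(k)}$ and $P=\sum_{k=1}^nP_k$. Then $\|\chi\|_\infty\leq P\leq n^2\|\chi\|_\infty$. For $k<n$ and almost every $t$, if $S$ indexes $k$ largest entries, balance gives
\begin{equation}\label{Pk}
\dot P_k\leq\sum_{i\in S,\,l\notin S}(a_{il}\chi_l-a_{li}\chi_i)\leq-a_S\big(\chi_{(k)}-\chi_{(k+1)}\big).
\end{equation}
Also $\dot P_n=-\chi_j\leq-\chi_{(n)}$. Thus every $P_k$ is non-increasing.

Consider one of the $M$ intervals, and scale $\chi$ so that $\chi_{(1)}=1$ at its start. Suppose that $P$ falls by less than $\varepsilon=\delta/(8n)$ over the interval. Then so does every $P_k$, and each $\chi_{(k)}$ stays within $\varepsilon$ of its starting value. The interval has length at least one, so the bound on $\dot P_n$ shows that $\chi_{(n)}\leq2\varepsilon\leq1/n$ at the start. Hence some gap $\chi_{(k)}-\chi_{(k+1)}$ is at least $1/n$ at the start, and at least $1/(2n)$ throughout. By continuity, the corresponding set $S$ does not change. By (\ref{Pk}), $P_k$ then falls by at least $\delta/(2n)$, which is a contradiction.

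Each of the $M$ intervals therefore multiplies $P$ by at most $1-\delta/(8n^3)$. Taking $\chi(t_0)=\mathbf 1$ proves (a).

(b) Let $u(t)=\ee^{(\bar a+1)(t-t_0)}\big(\mathbf 1-\Phi_j(t,t_0)\mathbf 1\big)\geq0$. From (\ref{ground}),
\[
\dot u_i\geq e_{ij}+\sum_la_{il}u_l .
\]
So all $u_i$ are non-decreasing, and $u_j(t_0+1)\geq1$. For every edge $(l,i)$ in the definition of $(\delta,T_c)$-strong connectivity and every $\tau\geq t_0$, we have $u_i(\tau+T_c)\geq\delta u_l(\tau)$. Every agent is reached from $j$ by at most $n-1$ such edges. Hence $u_i(t_0+T_1)\geq\delta^{n-1}$ for all $i$, which proves (b).

\begin{thebibliography}{99}
\bibitem{NO09} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, 2009.
\bibitem{NO16} A. Nedi\'c and A. Olshevsky, ``Stochastic gradient-push for strongly convex functions on time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 12, 2016.
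\bibitem{MA} V. S. Mai and E. H. Abed, ``Distributed optimization over weighted directed graphs using row stochastic matrix,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{AT} A. Aghajan and B. Touri, ``Distributed optimization over dependent random networks,'' arXiv:2010.01956.
\bibitem{CKY} W. Choi, D. Kim, and S.-B. Yun, ``A unified framework for distributed optimization algorithms over time-varying directed graphs,'' arXiv:2108.02132.
\bibitem{XYT} P. Xie, K. You, R. Tempo, S. Song, and C. Wu, ``Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 12, 2018.
\bibitem{LSY} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{Mor} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 2, 2005.
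\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 1, 2013.
\bibitem{MG} S. Martin and A. Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol. 51, no. 3, 2013.
\bibitem{TN} B. Touri and A. Nedi\'c, ``On ergodicity, infinite flow, and consensus in random models,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 7, 2011.
\bibitem{SJH} G. Shi, K. H. Johansson, and Y. Hong, ``Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 3, 2013.
\bibitem{WL} X. Wu and J. Lu, ``Fenchel dual gradient methods for distributed convex optimization over time-varying networks,'' arXiv:1708.07620.
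\bibitem{BNA} M. B\"urger, G. Notarstefano, and F. Allg\"ower, ``A polyhedral approximation framework for convex and robust distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 2, 2014.
\bibitem{SLY} J. Sun, K. Lu, and X. Yu, ``Convergence analysis of continuous-time distributed stochastic gradient algorithms,'' arXiv:2602.07836.
\bibitem{WYDW} H. Wu, C. Yin, Y. Dai, and L. Wang, ``Optimal last-iterate rates for the projected decentralized stochastic subgradient method,'' arXiv:2611.11992.
\bibitem{SZ} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. Int. Conf. Machine Learning}, 2013.
\bibitem{ZG} M. Zamani and F. Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134.
\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
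\bibitem{MKR} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{CLL} T. Chen, X. Liu, and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 54, no. 6, 2007.
\end{thebibliography}

\end{document}
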